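# The Approximability of M-Estimators: Input Sparsity Algorithms and Nearly Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the M-estimator $\min_x\sum_i G((Ax-b)_i)$, with $A\in\mathbb R^{n\times d}$, can be approximated in polynomial time. The loss $G$ is symmetric, monotone and of at most polynomial growth. It need not be convex. The answer is governed by one quantity, $\Lambda_G(d)=\sup_{t>0,\,1\le k\le d}kG(t/k)/G(t)$.

For every continuous $G$ of this kind we find an $O(\Lambda_G(d)\log d)$-approximation in $O(\mathtt{nnz}(A)+n)+\mathrm{poly}(d)$ time. Conversely, assume the randomized Exponential Time Hypothesis, and that a pair $(t,k)$ nearly attaining the supremum can be computed efficiently. Then, for a suitable constant $C$, no polynomial time algorithm achieves the factor $\Lambda_G(d)/2^{C(\log\log d)^3}$. Under this hypothesis the best factor is therefore $d^{1-o(1)}$ for the Tukey, Cauchy, Welsch and Geman–McClure estimators, and $d^{1-a-o(1)}$ for $G(t)=|t|^a$ with $0<a<1$. The reduction is built from sparse sketching matrices and does not use the PCP theorem.

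## 1 Introduction.

For $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$ and a loss function $G$, an *M-estimator* minimizes $\|Ax-b\|_G$, where $\|r\|_G\equiv\sum_iG(r_i)$. Write $\mathtt{OPT}$ for the infimum. An $\alpha$-approximation is a point of cost at most $\alpha\,\mathtt{OPT}$.

Clarkson and Woodruff [11] asked which losses can be handled in time proportional to $\mathtt{nnz}(A)$, the number of non-zero entries of $A$. They obtained a constant factor for convex losses whose growth is between linear and quadratic, and later a factor $1+\varepsilon$ [10]. For a non-convex loss, their sketch leaves a small non-convex problem to be solved. Their linear growth condition also excludes the estimators that resist outliers best, such as Tukey's. Later work reduces the number of rows for these losses too [8, 16, 19], but the reduced problem is again non-convex.

We consider the whole task, including the solution of the small problem. Under the assumptions stated below, we determine its approximation factor up to $2^{O((\log\log d)^3)}$. To within that accuracy, input sparsity time is as powerful as polynomial time.

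**Condition on $G$.** A *loss* is an even function $G:\mathbb R\to\mathbb R^{\ge0}$, not identically zero and non-decreasing in $|t|$, with $G(0)=0$ and

$$G(kt)\le k^pG(t)\qquad\text{for all }k\ge1. \tag{1.1}$$

Here $p\ge2$ is any constant. It follows that $G(t)>0$ for $t\ne0$. No lower bound on growth is assumed. We measure the lack of one by

$$\Lambda_G(d)\equiv\sup_{t>0,\ 1\le k\le d}\frac{kG(t/k)}{G(t)},\qquad \Psi_G(d)\equiv1+\sup_{t>0}\int_1^d\frac{G(t/k)}{G(t)}\,dk. \tag{1.2}$$

Thus $\Lambda_G(d)$ is the largest factor by which the cost can rise when one residual is split into at most $d$ equal parts. It is bounded exactly when the linear growth condition of [11] holds. Directly from the definitions and monotonicity,

$$1\le\Lambda_G(d)\le\Psi_G(d)\le\min\{d,\ 1+\Lambda_G(d)\ln d\}. \tag{1.3}$$

A reduction must be able to find the scale at which $G$ behaves badly. We say that $G$ has *explicit scales* if, for all large $d$, rationals $t,k$ attaining half of $\Lambda_G(d)$ can be computed in $\mathrm{poly}(d)$ time.

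**Results.** Theorem 2.1 gives an $O(\Psi_G(d))$-approximation in input sparsity time for every continuous loss. Theorem 3.1 applies to every loss with explicit scales. It rules out two factors in polynomial time:

- $\Lambda_G(d)/2^{C(\log\log d)^3}$, for a constant $C$, under the randomized Exponential Time Hypothesis (ETH);
- $\Lambda_G(d)/2^{(\log d)^\varepsilon}$, for every $\varepsilon>0$, unless NP has randomized quasi-polynomial time algorithms.

Randomized ETH says that 3SAT with $m$ clauses has no randomized $2^{o(m)}$ time algorithm [15]. All losses in the following table have explicit scales, with $k=d$ and $t=d^3$.

| Loss | Factor in input sparsity time | Hard under randomized ETH |
|---|---|---|
| Tukey, Welsch, Geman–McClure | $O(d)$ | $d/2^{O((\log\log d)^3)}$ |
| Cauchy, $\ln(1+t^2)$ | $O(d)$ | $d/2^{O((\log\log d)^3)}$ |
| $\lvert t\rvert^a$ or $(1+t^2)^{a/2}-1$, fixed $0<a<1$ | $O(d^{1-a})$ | $d^{1-a}/2^{O((\log\log d)^3)}$ |

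Both complexity assumptions are stronger than P $\ne$ NP. The lower bounds are informative only when $\Lambda_G(d)$ exceeds their denominators, so they say nothing about the losses covered by [11].

**Earlier work.** Clarkson, Wang and Woodruff [8] showed that Tukey regression is hard to approximate within some constant $1+\eta$, and gave an exponential time algorithm. Price, Silwal and Zhou [22] gave fine-grained lower bounds for the related problem of discarding a prescribed number of rows.

The closest results concern the counting loss $G(t)=\mathbf 1[t\ne0]$, which measures the number of unsatisfied equations. It has an $O(d)$-approximation [1]. Arora, Babai, Stern and Sweedyk [3] proved hardness within $2^{\log^{1-\varepsilon}d}$ unless NP has quasi-polynomial time algorithms, and this carries over to bounded losses by scaling. That factor is $d^{o(1)}$, and it is still the one quoted in recent work [12]. See [5] for the homogeneous problem. Theorem 3.1 includes the counting loss and raises the factor to $d^{1-o(1)}$, under the randomized form of the same assumption. For lattices and binary codes, NP-hardness within a small fixed power of the dimension has been announced [21], by an algebraic method that we do not use.

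**Conventions.** We take $d\ge2$, and $\log$ is to base two. Implied constants, including the degrees of polynomials, may depend on $p$. In §2 we count arithmetic operations and evaluations of $G$ and its inverse. We assume there that numbers have $\mathrm{poly}(d\log n)$ bits, so that linear and convex quadratic programs can be solved in polynomial time.

### 1.1 Techniques.

**The algorithm.** The cost $\|r\|_G$ is the measure of the pairs $(i,\theta)$ with $G(r_i)>\theta$. We sample such pairs, regard each as a bound on $|r_i|$, and minimize the total relative excess over these bounds. This is a linear program. Random scalings drawn from $G^{-1}$ were used for Orlicz norms in [2].

Duality shows that only $O(d)$ samples, in expectation, influence the solution. A leave-one-out argument in the manner of [7, 13] then bounds its true cost. The running time comes from a preliminary row reduction, which uses the hashing idea of [8, 19] and the coarse leverage estimates of [10].

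**The lower bound.** From a formula we construct an affine subspace of $\mathbb R^N$. If the formula is satisfiable, the subspace contains a vector with $N^{o(1)}$ non-zero entries, each of size at most $N^{o(1)}$. If not, each of its vectors has $N^{1-o(1)}$ entries of size at least $N^{-1-o(1)}$. These are the two situations that $\Lambda_G$ compares, so one construction serves all losses.

The construction checks a sum along a binary tree, keeping only a sparse sketch of each partial sum. A node holds a joint table for the sketches of its two children. It is not enough to check the marginals of this table, since entries of opposite signs can cancel. Checking every row and column separately would multiply the dimension at each level. We instead compress the index of the row or column with a second sketch. On a sparse table this compression is invertible, so no error can cancel, and the dimension stays fixed down the tree.

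This gives a gap that is a small power of the dimension. To bring the exponent to one, we use self-composition as in [3], but sketch the instance before each composition. Unbalanced expanding graphs were earlier used for strong inapproximability by Umans [23]. Their stability in $\ell_1$ is due to Berinde et al. [4], and it is what lets us treat losses that charge little for small residuals.

### 1.2 Outline.

The algorithm is in §2. The tree construction is in §3. In §4 we amplify its gap and complete the lower bound.

## 2 Approximation in Input Sparsity Time.

The result of this section is proven in §2.3.

**Theorem 2.1.** *(Input Sparsity Time Regression) Let $G$ be a continuous loss. In $O(\mathtt{nnz}(A)+n)+\mathrm{poly}(d)$ time one can find $\hat x$ such that, with probability at least $2/3$,*
$$\|A\hat x-b\|_G\le O(\Psi_G(d))\,\mathtt{OPT}.$$

For weights $w_i\ge1$, write $\|r\|_{G,w}\equiv\sum_iw_iG(r_i)$.

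### 2.1 Row Reduction.

The leverage score of row $i$ of a matrix is the maximum of $z_i^2/\|z\|_2^2$ over its column space. The scores sum to the rank.

**Fact 2.1.** *([9, 18, 20]) A `COUNT-SKETCH` matrix with $O(d^2/\delta)$ rows preserves all Euclidean norms in a given $(d+1)$-dimensional subspace within $1\pm1/2$, with probability $1-\delta$. It can be applied in input sparsity time.*

**Lemma 2.1.** *(One Round) Let $\gamma=1/(4p)$. Let $\bar A$ have $d+1$ columns and $N\ge(Cd)^C$ rows, for a large enough constant $C$. In $O(\mathtt{nnz}(\bar A)+N)$ time one can find disjoint sets $H,R$ of rows such that the following holds with probability $1-O(N^{-\gamma/2})$. Both sets have size at most $2N^{1-\gamma/2}$, and every $z$ in the column space satisfies*
$$\tfrac14\|z\|_G\le\|z_H\|_G+N^{\gamma/2}\|z_R\|_G\le3\|z\|_G .$$

*Proof.* Call row $i$ *sensitive* if $G(z_i)>N^{-\gamma}\|z\|_G$ for some $z$ in the column space. Fix one such $z$ for each sensitive row. Fewer than $N^\gamma$ indices $j$ have $|z_j|>|z_i|$. Over the remaining indices, (1.1) gives $\sum_j|z_j/z_i|^p\le N^\gamma$. By Hölder's inequality, over these indices,
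$$\sum_j(z_j/z_i)^2\le N^{1-2/p}N^{2\gamma/p}\le N^{1-7\gamma}.$$

Hash the rows uniformly into $\lceil N^{2\gamma}\rceil$ buckets. With probability at least $1-N^{-\gamma}$, row $i$ shares its bucket with no larger entry of $z$. Its leverage score within the bucket is then at least $N^{-1+7\gamma}$.

For each bucket matrix $B$, take a sketch $S$ from Fact 2.1 with $\delta=N^{-\gamma}$, and a standard Gaussian vector $g$. Compute $B(SB)^+g$, and mark the rows whose entries have square at least $N^{-1+5\gamma}$. The total time is $O(\mathtt{nnz}(\bar A)+N)+N^{3\gamma}\mathrm{poly}(d)$, and the last term is $O(N)$.

When $S$ succeeds, each entry is a centered Gaussian whose variance is within a factor 4 of the leverage score. A sensitive row is therefore missed with probability $O(N^{-\gamma})$. Counting every row of a failed bucket as marked, the expected number of marked rows is
$$O(dN^{2\gamma}N^{1-5\gamma})+N^{1-\gamma}=O(N^{1-\gamma}).$$
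Let $H$ consist of the rows marked in any of $\lceil3/\gamma\rceil$ independent repetitions. With probability $1-O(N^{-\gamma/2})$, it has the stated size and contains all sensitive rows.

Put each other row in $R$ independently with probability $N^{-\gamma/2}$. As $z$ and $t$ vary, there are $N^{O(d)}$ sets $T=\{i\notin H:|z_i|>t\}$, since they are determined by the signs of $2N$ linear forms in $d+2$ variables. By Chernoff and union bounds, with probability $1-O(1/N)$ the set $R$ has the stated size and all these sets satisfy
$$|T|/2-\Delta\le N^{\gamma/2}|T\cap R|\le2|T|+\Delta,\qquad\Delta=O(dN^{\gamma/2}\log N).$$
Apply this to $T=\{i\notin H:G(z_i)>\theta\}$ and integrate over $0<\theta<N^{-\gamma}\|z\|_G$. For larger $\theta$ the set is empty. The additive error is $\Delta N^{-\gamma}\|z\|_G\le\|z\|_G/4$, which gives the claim. ∎

### 2.2 Random Thresholds.

Fix a non-empty polyhedron $P\subseteq\mathbb R^d$. For a finite family $(s_j)_{j\in\Pi}$ of affine functions, put
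$$f_{\Pi,\lambda}(x)\equiv\sum_{j\in\Pi}\max\{|s_j(x)|-\lambda,0\}.$$
Let $x(\Pi)$ be the minimizer of $f_{\Pi,2}$ over $P$ that has least Euclidean norm. Call $j\in\Pi$ *influential* if $|s_j(x(\Pi\setminus\{j\}))|>2$.

**Lemma 2.2.** *(Few Influential Samples) At most $\min_Pf_{\Pi,1}+2d+2$ indices are influential.*

*Proof.* Let $v(\lambda)=\min_Pf_{\Pi,\lambda}$. By linear programming duality,
$$v(\lambda)=\max_{y\in[-1,1]^\Pi}\Big(\inf_{x\in P}\sum_jy_js_j(x)-\lambda\|y\|_1\Big).$$
Take $y$ optimal for $\lambda=2$. Using it at $\lambda=1$ gives $v(1)\ge v(2)+\|y\|_1\ge\|y\|_1$.

Consider the vectors whose $j$-th coordinate lies between $0$ and $\mathrm{sign}(y_j)$, and that have the same $\ell_1$ norm and the same affine function $\sum_jy_js_j$ as $y$. They are all optimal, and they form the intersection of a box with $d+2$ hyperplanes. Replace $y$ by a vertex of this polytope. All but $d+2$ of its coordinates lie in $\{0,\pm1\}$, so its support $J$ has size at most $v(1)+d+2$.

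This $y$ certifies that $f_{J,2}\ge v(2)$ on $P$. Let $Q$ be the convex set $\{x\in P:f_{J,2}(x)\le v(2)\}$. Whenever $J\subseteq\Pi'\subseteq\Pi$, the minimum of $f_{\Pi',2}$ is $v(2)$. Its minimizers are the points of $Q$ lying in all the slabs $\{|s_j|\le2\}$ with $j\in\Pi'\setminus J$.

The convex set $\{x\in Q:\|x\|_2<\|x(\Pi)\|_2\}$ misses the intersection of the slabs of $\Pi\setminus J$, and these slabs all contain $x(\Pi)$. By Helly's theorem, it already misses the intersection of a set $J'$ of at most $d$ of them. For $j\notin J\cup J'$ we thus have $x(\Pi\setminus\{j\})=x(\Pi)$, and this point lies in slab $j$. So every influential index belongs to $J\cup J'$. ∎

**Fact 2.2.** *(Mecke's formula [17, Theorem 4.1]) For a Poisson process $\Pi$ of finite diffuse intensity $\nu$, and measurable $F\ge0$,*
$$\mathbf E\sum_{j\in\Pi}F(j,\Pi\setminus\{j\})=\mathbf E\int F(j,\Pi)\,d\nu(j).$$

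Now take a weighted instance, with residual $r(x)=Ax-b$. For $\theta>0$ let $u(\theta)=\sup\{t:G(t)\le\theta\}\in(0,\infty]$. By continuity,

$$|t|>u(\theta)\iff G(t)>\theta. \tag{2.1}$$

Given parameters $B,\rho>0$, one *trial* does the following.

1. Set $P=\{x:|r_i(x)|\le u(B/w_i)\text{ for all }i\}$, and stop if it is empty.
2. Draw a Poisson process $\Pi$ of pairs $(i,\theta)$. Its intensity $\nu$ is $\rho w_i\,d\theta$ on $0<\theta<B/w_i$, for each row $i$.
3. Put $s_{(i,\theta)}(x)=r_i(x)/u(\theta)$, read as zero when $u(\theta)=\infty$, and return $\hat x=x(\Pi)$.

**Lemma 2.3.** *(One Trial) Let $\Psi=\Psi_G(d)$. Suppose that some $x^*$ has $\|r(x^*)\|_{G,w}\le B$, and that $d/(2\Psi)\le\rho B\le d/\Psi$. Then with probability at least $1/(2e)$,*
$$\|r(\hat x)\|_{G,w}\le24\cdot2^p\,\Psi B.$$

*Proof.* We have $x^*\in P$. By (2.1), every $x\in P$ and $k\ge1$ satisfy

$$\nu\{j:|s_j(x)|>k\}=\rho\,\|r(x)/k\|_{G,w}. \tag{2.2}$$

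Call $j$ *bad* if $|s_j(x^*)|>d$. By (2.2) and (1.3), the bad pairs have measure at most $\rho B\Psi/d\le1$. With probability at least $1/e$, none is drawn. Condition on this event. Then $\Pi$ is a Poisson process whose intensity $\nu'$ is the restriction of $\nu$ to the other pairs, and
$$\mathbf Ef_{\Pi,1}(x^*)\le\int_1^d\rho\,\|r(x^*)/k\|_{G,w}\,dk\le\rho\Psi B\le d.$$

By Lemma 2.2, the expected number of influential indices is at most $3d+2$. By Fact 2.2, that expectation equals $\mathbf E\,\nu'\{j:|s_j(\hat x)|>2\}$. Adding back the measure of the bad pairs and using (2.2),
$$\rho\,\mathbf E\|r(\hat x)/2\|_{G,w}\le3d+3\le6d.$$
Now (1.1) gives $\mathbf E\|r(\hat x)\|_{G,w}\le12\cdot2^p\Psi B$, and Markov's inequality finishes the proof. ∎

### 2.3 Proof of Theorem 2.1.

*Proof.* Fix a small constant $\beta>0$. Starting from $[A\ b]$, apply Lemma 2.1 to any part with more than $\max\{n^\beta,(Cd)^C\}$ rows, and recurse on $H$ and $R$ separately. All rows of a part have the same weight, so the lemma applies to it.

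The recursion has constant depth. It takes $O(\mathtt{nnz}(A)+n)$ time and, for large $C$, succeeds with probability $0.99$. It leaves $n'=O(n^\beta)+\mathrm{poly}(d)$ rows, with weights in $[1,n^{O(1)}]$, and preserves the cost of every $x$ within a constant factor. It suffices to approximate this instance, whose optimum we call $\mathtt{OPT}'$.

Let $r^\circ$ be its unweighted least squares residual. Every residual $r$ has $\|r^\circ\|_\infty\le\sqrt{n'}\,\|r\|_\infty$. Hence, by (1.1),
$$\mathtt{OPT}'\le\|r^\circ\|_{G,w}\le n^{O(1)}\mathtt{OPT}'.$$
If $r^\circ=0$ we are done. Otherwise we obtain $O(\log n)$ candidates for $B$, one of which lies in $[2\,\mathtt{OPT}',4\,\mathtt{OPT}']$.

For each candidate, let $\rho B$ range over the powers of two in $[1,d]$. By (1.3), one choice meets the conditions of Lemma 2.3. Run a sufficiently large constant number of trials for every choice, and return the cheapest point found. With probability $0.99$ its cost is $O(\Psi_G(d))\,\mathtt{OPT}'$.

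A trial draws at most $n'd$ pairs in expectation, and solves one linear and one convex quadratic program. The expected time for all trials is $\mathrm{poly}(n^\beta,d,\log n)$, which is $O(n)+\mathrm{poly}(d)$ for small $\beta$. We stop if this bound is exceeded by a factor of 100. ∎

## 3 Hardness for General Losses.

**Theorem 3.1.** *(Hardness of Regression) Let $G$ be a loss with explicit scales. Suppose that, for all large $d$, a randomized polynomial time algorithm finds an $\alpha(d)$-approximation with probability $2/3$ on inputs with $d$ columns and at most $2d$ rows, where $\alpha(d)\ge1$. There is a constant $C=C(p)$ for which the following hold.*

1. *If $\alpha(d)\le\Lambda_G(d)/2^{C(\log\log d)^3}$ for all large $d$, then 3SAT with $m$ clauses has a randomized $2^{O(\sqrt m)}$ time algorithm.*
2. *If $\alpha(d)\le\Lambda_G(d)/2^{(\log d)^\varepsilon}$ for some $\varepsilon>0$ and all large $d$, then 3SAT has a randomized $2^{\mathrm{polylog}(m)}$ time algorithm.*

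The proof is deferred to §4.1. This section constructs its main component.

### 3.1 Preliminary Definitions and Lemmas.

From here on, $\|\cdot\|$ denotes the entrywise $\ell_1$ norm of a vector or table, and the $\ell_1\to\ell_1$ norm of a linear map. The latter is the largest $\ell_1$ norm of a column, so it is multiplicative under tensor products.

Let $\mathrm{tail}_K(z)$ be the norm of $z$ after its $K$ largest entries in magnitude are deleted. For a concatenation,

$$\mathrm{tail}_K(z,z')\ge\mathrm{tail}_K(z)+\mathrm{tail}_K(z'). \tag{3.1}$$

**Definition 3.1.** *Let $D$ be a positive multiple of 8. A matrix $\Phi\in\mathbb R^{I\times U}$ is a $K$-expander of degree $D$ if each column has $D$ entries equal to $1/D$ and all others zero, and $|\Gamma(S)|\ge\frac78D|S|$ for every set $S$ of at most $K$ columns. Here $\Gamma(S)$ is the union of the supports of those columns.*

Such a matrix has norm one. We need a version of the $\ell_1$ isometry property of [4] that provides a linear inverse and tolerates erased rows.

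**Lemma 3.1.** *(Inversion with Erasures) Let $\Phi$ be a $K$-expander, let $S\subseteq U$ have size at most $K$, and let $T\subseteq I$. There are a set $S'\subseteq S$ with $|S'|\le|T|$ and a linear map $L:\mathbb R^I\to\mathbb R^S$ with $\|L\|\le2$ such that*
$$Le_i=0\ \ (i\in T),\qquad L\Phi e_x=0\ \ (x\in S'),\qquad L\Phi e_x=e_x\ \ (x\in S\setminus S').$$

For $T=\emptyset$ we have $S'=\emptyset$, and we call $L$ a *left inverse on $S$*.

*Proof.* Let $S'$ be a largest subset of $S$, possibly empty, with $|\Gamma(S')\setminus T|\le\frac34D|S'|$. Expansion gives $D|S'|/8\le|T|$, so $|S'|\le|T|$.

Put $T'=T\cup\Gamma(S')$. By maximality, every $S''\subseteq S\setminus S'$ has $|\Gamma(S'')\setminus T'|\ge\frac34D|S''|$. Hall's theorem then gives disjoint sets $\Gamma_x\subseteq\Gamma(\{x\})\setminus T'$ of size $3D/4$, one for each $x\in S\setminus S'$.

Define $R:\mathbb R^I\to\mathbb R^{S\setminus S'}$ by $(Ry)_x=\sum_{i\in\Gamma_x}y_i$. Then $\|R\|\le1$, and $R$ ignores the coordinates in $T'$. Let $F$ be the restriction of $R\Phi$ to the columns in $S\setminus S'$. It is non-negative, its diagonal entries are $3/4$, and its column sums are at most one. So $\|F-\mathrm{Id}\|\le1/2$, and $L=F^{-1}R$ has all the stated properties. ∎

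**Lemma 3.2.** *(Sketching Preserves Tails) If $\Phi$ is a $K$-expander, then for every $z$ and $M$,*
$$\mathrm{tail}_M(z)\le2\,\mathrm{tail}_M(\Phi z)+3\,\mathrm{tail}_K(z).$$

*Proof.* Let $S$ index the $K$ largest entries of $z$, and let $T$ index the $M$ largest entries of $\Phi z$. With $S'$ and $L$ from Lemma 3.1,
$$\|z_{S\setminus S'}\|=\|L\Phi z_S\|\le2\,\mathrm{tail}_M(\Phi z)+2\,\mathrm{tail}_K(z).$$
Since $|S'|\le M$, we have $\mathrm{tail}_M(z)\le\|z_{S\setminus S'}\|+\mathrm{tail}_K(z)$. ∎

We use the expanders of Guruswami, Umans and Vadhan.

**Fact 3.1.** *([14, Theorem 3.3]) Identify $\mathbb F_q^\ell$ with the polynomials over $\mathbb F_q$ of degree less than $\ell$, and fix an irreducible polynomial $\chi$ of degree $\ell$. For positive integers $h,\kappa$ and $s\in\mathbb F_q$, let*
$$H_s(f)=\big((f^{h^i}\bmod\chi)(s)\big)_{0\le i<\kappa}\in\mathbb F_q^\kappa .$$
*Every set $S$ of at most $h^\kappa$ polynomials satisfies*
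$$|\{(s,H_s(f)):s\in\mathbb F_q,\ f\in S\}|\ge\big(q-(\ell-1)(h-1)\kappa\big)|S|.$$

If $q$ and $h$ are powers of two, each $H_s$ is additive, because squaring is additive in characteristic two. This property was also used in [6].

### 3.2 Choice of Parameters.

Fix a 3CNF formula with $m$ clauses, each on distinct variables. By repeating clauses, assume that $m$ is a large power of two. For an integer $K$ with $8\le K\le2^m$, set
$$h=32m^2,\qquad D=q=h^2,\qquad\kappa=\lceil\log_hK^2\rceil\le m,\qquad U=\mathbb F_q^{4m},\qquad I=\mathbb F_q\times\mathbb F_q^\kappa.$$
Then $|I|\le h^4K^4$. For $x\in U$, define the sketch
$$\varphi(x)=\frac1D\sum_{s\in\mathbb F_q}e_{(s,H_s(x))}\in\mathbb R^I.$$
Since $4m\cdot h\cdot\kappa\le q/8$, the matrix $\Phi$ with columns $\varphi(x)$ is a $K^2$-expander. It is never written out in full. For $S\subseteq U$, let $V(S)$ be the span of $\{\varphi(x):x\in S\}$.

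We need two maps from $\mathbb R^{I\times I}$ to $\mathbb R^I$.

- *Addition.* Let $\Sigma(e_{(s,y)}\otimes e_{(s',y')})$ equal $D\,e_{(s,y+y')}$ if $s=s'$, and zero otherwise. Then $\|\Sigma\|=D$. By additivity, $\Sigma(\varphi(x)\otimes\varphi(x'))=\varphi(x+x')$.
- *Compression.* As $2\kappa+2\le4m$, we may regard $I\times I$ as a subset of $U$. Let $E$ be the restriction of $\Phi$ to these columns. It is again a $K^2$-expander.

### 3.3 The Tree Construction.

**Theorem 3.2.** *(Basic Gap) There is $W=2^{O(\log^2m)}$ with the following property. Given the formula and an integer $2\le K\le2^m$, one can construct in $\mathrm{poly}(m,K)$ time a rational linear subspace $\mathcal C_K$ on at most $WK^{12}$ coordinates, one of them called $z_0$, such that:*

1. *If the formula is satisfiable, some $z\in\mathcal C_K$ has $z_0=1$, at most $W$ non-zero entries, and $\|z\|\le W$.*
2. *Otherwise, every $z\in\mathcal C_K$ has $\mathrm{tail}_K(z)\ge|z_0|/W$.*

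The point is that $W$ does not depend on $K$. We may assume $K\ge8$, since $\mathcal C_8$ serves for smaller $K$. We describe the subspace here and prove its two properties in §3.4 and §3.5.

**A sum problem.** Assign a coordinate of $U$ to each pair of consecutive occurrences of the same variable. There are fewer than $3m$ such pairs. A satisfying assignment of the variables of clause $c$ defines a $0/1$ vector in $U$. On each pair with an occurrence in $c$, this vector records the value of the variable, and elsewhere it is zero.

Let $X_c$ be the set of these vectors, so $|X_c|\le7$. Two bits sum to zero exactly when they agree. Hence the formula is satisfiable if and only if $0\in X_1+\dots+X_m$.

Place the clauses at the leaves of a complete binary tree. For an internal node $v$ with children $v0$ and $v1$, define $X_v=X_{v0}+X_{v1}$.

**The subspace.** The coordinates are a scalar $z_0$, a table $Y_v\in\mathbb R^{I\times I}$ for every node, and a table $Z_v\in\mathbb R^{I\times I\times I}$ for every internal node. Let $Z_v^\top$ be $Z_v$ with its first two indices exchanged, and fix a standard basis vector $e\in\mathbb R^I$. The subspace $\mathcal C_K$ is defined by

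$$\begin{aligned}
&Y_{\rm root}=z_0\,\varphi(0)\otimes e,\\
&Y_c\in V(X_c)\otimes\mathbb R^I&&\text{at each leaf }c,\\
&Y_v=(\Sigma\otimes\mathrm{Id})Z_v,\quad Y_{v0}=(\mathrm{Id}\otimes E)Z_v,\quad Y_{v1}=(\mathrm{Id}\otimes E)Z_v^\top&&\text{at each internal }v.
\end{aligned} \tag{3.2}$$

Here $\Sigma$ acts on the first two indices and $E$ acts on the last two. There are at most $3m|I|^3=\mathrm{poly}(m)K^{12}$ coordinates, and the equations can be written down in $\mathrm{poly}(m,K)$ time.

### 3.4 Completeness.

*Proof of Theorem 3.2(1).* Choose $x_c\in X_c$ with sum zero. Let $x_v$ be the sum of these vectors over the leaves below $v$. Define, from the root down,
$$g_{\rm root}=e,\qquad g_{v0}=E(\varphi(x_{v1})\otimes g_v),\qquad g_{v1}=E(\varphi(x_{v0})\otimes g_v).$$
Then (3.2) is satisfied by
$$z_0=1,\qquad Y_v=\varphi(x_v)\otimes g_v,\qquad Z_v=\varphi(x_{v0})\otimes\varphi(x_{v1})\otimes g_v .$$
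Each table is non-negative and has norm one. The support of $g_v$ grows by a factor of at most $D^2$ per level. So the whole vector has norm at most $3m$, and has at most $3mD^{2\log m+2}=2^{O(\log^2m)}$ non-zero entries. ∎

### 3.5 Soundness.

**Lemma 3.3.** *(Decoding) Let $z\in\mathcal C_K$ and $\delta=\mathrm{tail}_K(z)$. For every node $v$ of height $j$, there is $S_v\subseteq X_v$ with $|S_v|\le K$ such that $Y_v$ is within distance*
$$\varepsilon_j\equiv((60D)^j-1)\,\delta$$
*of $V(S_v)\otimes\mathbb R^I$.*

*Proof.* At a leaf take $S_c=X_c$. Suppose that the claim holds for the two children of $v$, which have height $j$. Put $\eta=\varepsilon_j+\delta$. Let $Z$ consist of the $K$ largest entries of $Z_v$, so that $\|Z_v-Z\|\le\delta$.

*Undoing the compression.* For $i=0,1$, let $L_i$ be a left inverse of $\Phi$ on $S_{vi}$. Then $P_i=\Phi L_i$ is a projection onto $V(S_{vi})$ of norm at most 2. The map $Q_i=\mathrm{Id}-P_i$ has norm at most 3 and vanishes on $V(S_{vi})$. The induction hypothesis and (3.2) give
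$$\|(Q_0\otimes E)Z\|\le\|(Q_0\otimes\mathrm{Id})Y_{v0}\|+3\delta\le3\eta .$$
At most $K$ pairs occur as the last two indices of a non-zero entry of $Z$. Applying a left inverse of $E$ on these pairs yields
$$\|(Q_0\otimes\mathrm{Id}\otimes\mathrm{Id})Z\|\le6\eta .$$
The same argument for the other child gives $\|(\mathrm{Id}\otimes Q_1\otimes\mathrm{Id})Z\|\le6\eta$.

*Adding the two lists.* We have
$$\mathrm{Id}\otimes\mathrm{Id}-P_0\otimes P_1=Q_0\otimes\mathrm{Id}+P_0\otimes Q_1.$$
It follows that $Z_v$ is within $\delta+6\eta+12\eta\le19\eta$ of $V(S_{v0})\otimes V(S_{v1})\otimes\mathbb R^I$.

Let $S=S_{v0}+S_{v1}$. This is a subset of $X_v$ of size at most $K^2$. Applying $\Sigma\otimes\mathrm{Id}$, we find a table $F\in\mathbb R^{S\times I}$ with
$$\|Y_v-(\Phi\otimes\mathrm{Id})F\|\le19D\eta .$$

*Shortening the list.* Let $T$ be the set of first indices of the $K$ largest entries of $Y_v$. Apply Lemma 3.1 to $S$ and $T$, and take $S_v=S'$. Then $|S_v|\le K$.

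Since $L$ ignores $T$, we have $\|(L\otimes\mathrm{Id})Y_v\|\le2\delta$. The rows of $F$ outside $S_v$ form the table $(L\Phi\otimes\mathrm{Id})F$, so their total norm is at most $2\delta+38D\eta$. Deleting them shows that $Y_v$ is within
$$57D\eta+2\delta\le60D\eta-\delta=\varepsilon_{j+1}$$
of $V(S_v)\otimes\mathbb R^I$. ∎

*Proof of Theorem 3.2(2).* If the formula is unsatisfiable, then $0\notin S_{\rm root}$. Take a left inverse of $\Phi$ on $S_{\rm root}\cup\{0\}$, and consider its output coordinate indexed by $0$. This is a linear functional of norm at most 2 that vanishes on $V(S_{\rm root})$ and equals one on $\varphi(0)$. Applying it to the first index of $Y_{\rm root}$, Lemma 3.3 gives
$$|z_0|\le2(60D)^{\log m}\,\mathrm{tail}_K(z).$$
The coefficient is $2^{O(\log^2m)}$, as required. ∎

## 4 Amplification.

Theorem 3.2 spreads a vector over $K$ coordinates, out of about $K^{12}$. We now remove the exponent 12. For a large absolute constant $C_0$, put
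$$\Xi(m,M)\equiv2^{\lceil C_0(\log m)^2\log\log(4M)\rceil}.$$

**Theorem 4.1.** *(Sparse or Spread) Given a formula with $m$ clauses as in §3.2, and a power of two $M$ with $2\le M\le2^m$, let $\Xi=\Xi(m,M)$. In randomized $\mathrm{poly}(\Xi M)$ time one can construct rational equations defining an affine subspace $\mathcal A\subseteq\mathbb R^N$, possibly empty, with $N\le\Xi M$, such that:*

1. *If the formula is satisfiable, some $z\in\mathcal A$ has at most $\Xi$ non-zero entries and $\|z\|\le\Xi$.*
2. *Otherwise, with probability at least $0.99$, every $z\in\mathcal A$ has $\mathrm{tail}_M(z)\ge1/\Xi$.*

*Proof.* We build affine spaces $\mathcal A_j\subseteq\mathbb R^{N_j}$ and powers of two $M_j$. Start with $\mathcal A_0=\{(1,1)\}$ and $M_0=1$. While $M_j<M$, set
$$K_j=2^{\lceil\log(M/M_j)/13\rceil},\qquad M_{j+1}=M_jK_j\le M.$$
The integer $\log(M/M_j)$ falls to at most $12/13$ of its value at each step. So the process reaches $M_\tau=M$ after $\tau=O(\log\log(4M))$ steps.

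At step $j$, draw a matrix $E_j$ with $N_j$ columns and $D$ blocks of $2^{16}M_{j+1}$ rows. Each column has one entry $1/D$ in each block, placed uniformly and independently. Let $\mathcal A_{j+1}$ consist of the pairs $(z,Z)$ such that:

- $z\in\mathcal A_j$;
- $Z$ is a table with one row for each row of $E_j$;
- row $i$ of $Z$ belongs to $\mathcal C_{K_j}$, and its distinguished coordinate equals $(E_jz)_i$.

We take $\mathcal A=\mathcal A_\tau$.

*Size.* Since $M_jK_j^{13}\le2^{12}M$, step $j$ adds at most
$$2^{16}DM_{j+1}\cdot WK_j^{12}\le2^{28}DWM$$
coordinates. Hence $N\le2+2^{28}\tau DWM\le\Xi M$.

*Completeness.* Let $y\in\mathcal C_{K_j}$ be the vector of Theorem 3.2(1). If $z\in\mathcal A_j$, then $(z,\,E_jz\otimes y)\in\mathcal A_{j+1}$. This extension multiplies the support size and the norm by at most $1+DW$. At the end both are at most $2(1+DW)^\tau\le\Xi$.

*Expansion.* Fix $s\le M_{j+1}$ columns of $E_j$, and reveal their $Ds$ entries in turn. Each lands in an already occupied row with probability at most $2^{-16}$. The probability of more than $Ds/8$ such events is at most $2^{Ds}2^{-16Ds/8}=2^{-Ds}$.

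There are at most $N_j^s$ sets of $s$ columns, and $\log N_j=O(m)$, whereas $D=1024m^4$. By a union bound, with probability $0.99$ every $E_j$ is an $M_{j+1}$-expander. Assume that this holds.

*Soundness.* Suppose that the formula is unsatisfiable, and let $(z,Z)\in\mathcal A_{j+1}$. When the $M_jK_j$ largest entries of $Z$ are deleted, at most $M_j$ rows lose more than $K_j$ entries. By Theorem 3.2(2), every other row $i$ keeps norm at least $|(E_jz)_i|/W$. Therefore
$$\mathrm{tail}_{M_j}(E_jz)\le W\,\mathrm{tail}_{M_{j+1}}(Z).$$
Lemma 3.2 and (3.1) now give
$$\mathrm{tail}_{M_j}(z)\le2W\,\mathrm{tail}_{M_{j+1}}(Z)+3\,\mathrm{tail}_{M_{j+1}}(z)\le3W\,\mathrm{tail}_{M_{j+1}}(z,Z).$$
As $\mathrm{tail}_1(1,1)=1$, every vector of $\mathcal A$ has $\mathrm{tail}_M\ge(3W)^{-\tau}\ge1/\Xi$. ∎

### 4.1 Proof of Theorem 3.1.

*Proof.* Take a formula with $m$ clauses, where $m$ is a large power of two. Choose $d$ so that
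$$\log d=\lceil\sqrt m\,\rceil\ \text{ in case (1)},\qquad\log d=\lceil(\log m)^{3/\varepsilon}\rceil\ \text{ in case (2)},$$
and put $\Xi=\Xi(m,d)$. Then $\log\Xi=O((\log\log d)^3)$ in case (1), and $\log\Xi=o((\log d)^\varepsilon)$ in case (2). For a suitable $C$, either hypothesis gives

$$1\le\alpha(d)<\frac{\Lambda_G(d)}{4\,\Xi^{2p+2}}. \tag{4.1}$$

Compute $t$ and $k\le d$ with $kG(t/k)\ge\Lambda_G(d)G(t)/2$. Then $k\ge\Lambda_G(d)/2>2\Xi$. Let $M\ge2$ be the largest power of two that is at most $k/\Xi$.

Construct $\mathcal A\subseteq\mathbb R^N$ by Theorem 4.1. Its conclusions hold with the present $\Xi$, because $\Xi(m,M)\le\Xi$. In particular $N\le\Xi M\le k\le d$. If $\mathcal A$ is empty, reject.

Otherwise use Gaussian elimination to write $t\mathcal A$ as the set of residuals $Ax-b$, with $A$ of full column rank. Bring the number of columns up to $d$ by adding new variables, each with its own residual equal to that variable. The instance has at most $2d$ rows. Run the assumed algorithm on it. The first $N$ residuals of its output form $tz$ for some $z\in\mathcal A$. Accept if $\mathrm{tail}_M(z)<1/\Xi$.

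If the formula is unsatisfiable, then with probability $0.99$ there is no such $z$, and we reject.

If it is satisfiable, Theorem 4.1(1) and (1.1) give
$$\mathtt{OPT}\le\Xi\,G(\Xi t)\le\Xi^{p+1}G(t).$$
On the other hand, suppose that $z$ has $\mathrm{tail}_M(z)\ge1/\Xi$. Each of its $M$ largest entries then has magnitude at least $1/(\Xi N)\ge1/(\Xi k)$. So
$$\|tz\|_G\ge M\,G\Big(\frac t{\Xi k}\Big)\ge\frac{k\,G(t/k)}{2\,\Xi^{p+1}}\ge\frac{\Lambda_G(d)\,G(t)}{4\,\Xi^{p+1}}>\alpha(d)\,\mathtt{OPT},$$
where the last step uses (4.1). Thus we accept whenever the algorithm succeeds.

The whole procedure takes $\mathrm{poly}(d)$ time. This is $2^{O(\sqrt m)}$ in case (1) and $2^{\mathrm{polylog}(m)}$ in case (2). ∎
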